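\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xb}{\bar{x}}

\title{A sampling threshold for spurious local minimizers\\ in $L_1/L_2$ sparse signal recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1/\ell_2$ penalty model of Zhang, Liu and Li divides the whole Lasso objective by the $\ell_2$ norm and minimizes the quotient over a ball of radius $d$. The ball was introduced so that a solution exists. We show that it also determines how many measurements are needed to rule out spurious local minimizers. For an $s$-sparse unit signal in $\R^n$ without dominant entries and $m$ Gaussian measurements, the threshold is
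$$m\approx\min\{sd^2,\ n^{2/3}s^{1/3}\}$$
up to logarithmic factors. Above it, there is an interval of penalty parameters on which the model has exactly one local minimizer. This minimizer obeys a stable error bound, and it equals the signal when there is no noise and the nonzero entries have equal magnitude. Below the threshold, every penalty parameter produces a local minimizer nearly orthogonal to the signal. For $d=2$, uniqueness holds with $O(s\log(n/s))$ measurements, whereas $\ell_1/\ell_2$ regularized least squares with the same data and parameter has at least $n-m$ local minimizers near the origin.
\end{abstract}

\section{Introduction}\label{S1}
Compressed sensing asks for the reconstruction of an $s$-sparse vector $\xb\in\R^n$ from $m<n$ measurements $b=A\xb+\nu$, where $\nu$ is noise. If $A$ is Gaussian, $\ell_1$ minimization succeeds once $m$ is of order $s\log(en/s)$ \cite{FR}. Among the nonconvex alternatives, the ratio $\ell_1/\ell_2$ is distinguished by its invariance under scaling. It is most often used in the constrained model
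\begin{equation}\label{con}
\min\left\{\frac{\|x\|_1}{\|x\|_2}:Ax=b\right\}
\end{equation}
or in the regularized least squares model
\begin{equation}\label{ls}
\min\left\{\lambda\frac{\|x\|_1}{\|x\|_2}+\frac12\|Ax-b\|_2^2:x\neq0\right\}.
\end{equation}

Existing recovery guarantees concern either the signal itself or a global minimizer. Null space conditions under which $\xb$ is a local minimizer of (\ref{con}) were found in \cite{RWDL,XNTW}. Conditions under which a global minimizer recovers $\xb$ were found in \cite{XNTW,ZY}. Results of both kinds have recently been extended to other ratios of norms \cite{YH,ZHW}. Algorithms, however, are in general only known to reach stationary points \cite{ZYP,TZ}, and global minimization is strongly NP-hard in the worst case \cite{TZZ}. About an arbitrary local minimizer much less is known: it selects linearly independent columns of $A$ \cite{TZ}, and there are bounds on its norm \cite{TZZ}. We know of no result that excludes spurious, that is, non-global, local minimizers from an $\ell_1/\ell_2$ model with underdetermined random measurements.

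Zhang, Liu and Li \cite{ZLL} introduced a third model,
\begin{equation}\label{pen}
\min\left\{\frac{\lambda\|x\|_1+\frac12(\|Ax-b\|_2-\epsilon)_+^2}{\|x\|_2}:0<\|x\|_2\le d\right\},
\end{equation}
together with a parameterized proximal-gradient algorithm (PPGA) that converges to one of its stationary points. They treat (\ref{pen}) as an approximation of a constrained model as $\lambda\to0$. The model has two unusual features. The data term is divided by $\|x\|_2$, which turns the objective into a single ratio. The variable is confined to a ball, which guarantees a solution; in their experiments $d=10^7$.

We ask what these two features do to the local minimizers. Multiplying $x,b,\lambda,\epsilon,d$ by a common factor only rescales (\ref{pen}), so we normalize $\|\xb\|_2=1$. Thus $d$ measures by what factor the radius overestimates the norm of the signal. Our results, stated here for Gaussian $A$ and $\epsilon=0$, are the following.

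(i) If $\|\xb\|_\infty\le1/2$, $\|\nu\|_2\le0.01$ and $d\ge2$, then (\ref{pen}) has exactly one local minimizer whenever
\begin{equation}\label{informal}
\frac{\min\{d,n/m\}}{\sqrt m}\lesssim\lambda\le\frac1{2\sqrt s},
\end{equation}
where $\lesssim$ hides a constant and a power of $\log(en/m)$ (Theorem \ref{T2}). Its distance from $\xb$ is at most $5(\lambda\sqrt{s-\|\xb\|_1^2}+\|\nu\|_2)$. A similar bound holds for every local minimizer when $\epsilon>0$. The division of the data term is essential, since (\ref{ls}) has many local minimizers under the same hypotheses.

(ii) For noiseless signals with $\|\xb\|_\infty\le2/\sqrt s$, both ends of (\ref{informal}) are sharp, the lower one up to powers of $\log n$ and the upper one up to a constant. Outside this interval there are spurious local minimizers nearly orthogonal to $\xb$ (Theorem \ref{T3}).

(iii) Consequently, the number of measurements at which some $\lambda$ removes all spurious local minimizers is $\min\{sd^2,n^{2/3}s^{1/3}\}$, up to logarithmic factors (Theorem \ref{T4}). With a tight ball this is the number required by $\ell_1$ minimization. With a very large ball it is greater by the factor $(n/s)^{2/3}$.

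Several ideas in the proofs have precedents. Loh and Wainwright \cite{LW} use a side constraint to control all stationary points of problems with separable, weakly convex penalties, a class that does not contain $\ell_1/\ell_2$. Uniqueness among sparse local solutions under restricted eigenvalue conditions appears in \cite{ZZ,CGO}. Our second moment computation is of the type used for vector balancing \cite{TMR} and binary regression \cite{GZ}. Strengthening such a computation by concentration of measure goes back to Frieze \cite{Fr}. The new link is between dense local minimizers of (\ref{pen}) and sign vectors close to the kernel of $A$.

Section \ref{S2} fixes the notation and lists the known results that we use. Section \ref{S3} proves uniqueness, and section \ref{S4} constructs spurious local minimizers and derives the threshold. Section \ref{S5} concludes.

\section{Notation and preliminaries}\label{S2}
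From now on $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The coordinate vectors are $e_j$, and $a_j:=Ae_j$. For an index set $J$, the matrix $A_J$ consists of the corresponding columns, and $x_J$ is the restriction of $x$ to $J$, extended by zero when convenient. The signal $\xb$ has norm one and support $T$, with $|T|=s$. We put
$$\ell:=\log n,\qquad \ell_0:=\log(en/m).$$
The letters $C,c$ denote positive absolute constants. A \emph{Gaussian matrix} is an $m\times n$ matrix with independent $N(0,1/m)$ entries.

\subsection{Stationary points of the penalty model}
Except in Corollary \ref{Ceps} we take $\epsilon=0$, and write
$$P(x):=\lambda\|x\|_1+\tfrac12\|Ax-b\|^2,\qquad Q_\lambda(x):=P(x)/\|x\|\quad\text{for }0<\|x\|\le d.$$
Elsewhere $Q_\lambda:=+\infty$. Stationarity is meant in the Fr\'echet sense, so local minimizers are stationary.

\begin{proposition}[{\cite[Propositions 3 and 5, Theorems 3 and 7]{ZLL}}]\label{Psource}
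Let $b\ne0$.\\
(i) $Q_\lambda$ has a global minimizer.\\
(ii) A point $x$ with $0<\|x\|\le d$ is stationary if and only if
\begin{equation}\label{kkt}
A^T(Ax-b)+\lambda\xi=\mu x
\end{equation}
for some $\xi\in\partial\|\cdot\|_1(x)$ and some $\mu\le Q_\lambda(x)/\|x\|$, with equality if $\|x\|<d$.\\
(iii) From any point in the domain of $Q_\lambda$, and with step sizes in a compact subset of $(0,\|A\|^{-2})$, PPGA has nonincreasing objective values and converges to a stationary point.
\end{proposition}

\subsection{Restricted isometries and Gaussian matrices}
For a positive integer $h$, we use the restricted isometry property (RIP) in the form
\begin{equation}\label{rip}
0.99\|v\|^2\le\|Av\|^2\le1.01\|v\|^2\qquad\text{whenever }\|v\|_0\le2h.
\end{equation}
Split an arbitrary $v$ into blocks of $h$ entries in order of decreasing magnitude. The norms of the blocks after the first sum to at most $\|v\|_1/\sqrt h$. Hence (\ref{rip}) implies
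\begin{equation}\label{ripall}
0.99\|v\|-\frac{2\|v\|_1}{\sqrt h}\le\|Av\|\le1.01\Big(\|v\|+\frac{\|v\|_1}{\sqrt h}\Big)\qquad\text{for all }v\in\R^n.
\end{equation}

\begin{proposition}\label{Pgauss}
Let $A$ be a Gaussian matrix and $t>0$.\\
(i) \cite{BDDW} For an absolute constant $c_0\in(0,1)$, (\ref{rip}) holds with $h=\lfloor c_0m/\ell_0\rfloor$ with probability at least $1-2e^{-c_0m}$.\\
(ii) \cite[Chapter 9]{FR} If $|J|=j$, then with probability at least $1-2e^{-mt^2/2}$ the $\min\{m,j\}$ singular values of $A_J$ lie between $|1-\sqrt{j/m}|-t$ and $1+\sqrt{j/m}+t$.\\
(iii) \cite{Go}, \cite[Chapter 9]{FR} Let $V$ be a set of unit vectors with Gaussian width $\omega:=\E\sup_{v\in V}\langle g,v\rangle$, where $g\sim N(0,I_n)$. With probability at least $1-e^{-mt^2/2}$,
$$\inf_{v\in V}\|Av\|\ge(\sqrt{m-1}-\omega)/\sqrt m-t.$$
\end{proposition}

Finally, let $G$ be a Gaussian vector with covariance $I/m$ in a Euclidean affine space, and let $\mathcal E$ be a closed set of positive probability. Talagrand's transportation inequality \cite{Ta}, applied to the law of $G$ conditioned on $\mathcal E$, gives
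\begin{equation}\label{tal}
\E\,{\rm dist}(G,\mathcal E)^2\le\frac2m\log\frac1{\Prob(G\in\mathcal E)}.
\end{equation}

\section{Uniqueness of the local minimizer}\label{S3}
We first derive two optimality conditions. We then show that there is only one sparse local minimizer, and give two separate reasons why there can be no dense one. The last subsection draws some consequences.

\subsection{Optimality conditions}
Item (i) of the next lemma is the effect of dividing the data term by $\|x\|$. At a stationary point inside the ball, the fitted data have exactly the norm of $b$, whatever the value of $\lambda$.

\begin{lemma}\label{Lopt}
Let $x$ be a stationary point of $Q_\lambda$ with support $S$, and let $\mu$ be as in (\ref{kkt}).\\
(i) $\|Ax\|\le\|b\|$, with equality if $\|x\|<d$.\\
(ii) If $x$ is a local minimizer, then $\|Av\|^2\ge\mu\|v\|^2$ for every $v\perp x$ supported in $S$.
\end{lemma}
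\begin{proof}
Take the inner product of (\ref{kkt}) with $x$ and subtract $P(x)$. This gives
$$\tfrac12(\|Ax\|^2-\|b\|^2)=\mu\|x\|^2-P(x).$$
By Proposition \ref{Psource} (ii), the right side is nonpositive and vanishes if $\|x\|<d$. This proves (i).

If $y$ has the same signs and the same norm as $x$, then (\ref{kkt}) yields
$$P(y)-P(x)=\mu\langle x,y-x\rangle+\tfrac12\|A(y-x)\|^2=\tfrac12\big(\|A(y-x)\|^2-\mu\|y-x\|^2\big).$$
At a local minimizer this is nonnegative for $y$ near $x$. Letting $y\to x$ along the great circle tangent to $v$ proves (ii).
\end{proof}

\subsection{Sparse local minimizers}
The deterministic results of this section use the following hypotheses.

\begin{assumption}\label{A1}
The RIP (\ref{rip}) holds for some $h\ge s$. Moreover, $\|\xb\|_\infty\le1/2$, $\|\nu\|\le0.01$, $d\ge2$, and
$$\frac{10}{\sqrt h}\le\lambda\le\frac1{2\|\xb\|_1}.$$
\end{assumption}

Under Assumption \ref{A1} we have $0.98\le\|b\|\le1.02$. By Lemma \ref{Lopt} (i), every stationary point satisfies $\|Ax-b\|\le2.04$. Restricting (\ref{kkt}) to $h$ indices of the support therefore gives
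\begin{equation}\label{dense}
\lambda\sqrt h\le|\mu|\,\|x\|+2.1\qquad\text{for every stationary point with }\|x\|_0\ge h.
\end{equation}

\begin{proposition}\label{Psparse}
Under Assumption \ref{A1}, $Q_\lambda$ has a unique global minimizer $x^\star$, and
\begin{equation}\label{err}
\|x^\star-\xb\|\le5\Big(\lambda\sqrt{s-\|\xb\|_1^2}+\|\nu\|\Big).
\end{equation}
Every stationary point with $Q_\lambda(x)\le0.6$ equals $x^\star$, and so does every local minimizer with $\|x\|_0\le h$.
\end{proposition}
\begin{proof}
Let $X$ be the set of stationary points such that $\|x\|_0\le h$ and either $\|x\|_0=1$ or $\mu\le1.01$. By Lemma \ref{Lopt} (ii) and (\ref{rip}), $X$ contains every local minimizer with $\|x\|_0\le h$.

\emph{Step 1: every $x\in X$ has $\|x\|<d$ and $0<\mu<0.6$.} Lemma \ref{Lopt} (i) and (\ref{rip}) give $\|x\|\le1.03<d$. Hence $\mu=Q_\lambda(x)/\|x\|>0$. Let $U$ be the union of $T$ and the support of $x$, so that $|U|\le2h$. On $U$, equation (\ref{kkt}) reads
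\begin{equation}\label{onU}
(1-\mu)x+\lambda\xi_U=\xb+\zeta,\qquad\zeta:=(I-A_U^TA_U)(x-\xb)+A_U^T\nu,
\end{equation}
and $\|\zeta\|\le0.04$ by (\ref{rip}).

Suppose that $x$ is a multiple of $e_j$. The inner product of (\ref{onU}) with $\xb-\xb_je_j$ gives
$$3/4\le1-\xb_j^2\le\lambda\|\xb\|_1+0.04\le0.54,$$
which is false. So $\mu\le1.01$. The inner product of (\ref{onU}) with $\xb$ gives $(1-\mu)\langle x,\xb\rangle\ge0.46$. Thus $|1-\mu|>0.4$, and therefore $\mu<0.6$.

\emph{Step 2: $X$ has at most one element.} Let $x,y\in X$. By (\ref{kkt}) and $P(x)=\mu\|x\|^2$,
$$P(y)\ge P(x)+\mu\langle x,y-x\rangle+\tfrac12\|A(y-x)\|^2=\mu\langle x,y\rangle+\tfrac12\|A(y-x)\|^2.$$
Since $Q_\lambda(x)=\mu\|x\|$ and $\|x\|\|y\|-\langle x,y\rangle\le\frac12\|y-x\|^2$, it follows that
$$P(y)-Q_\lambda(x)\|y\|\ge\tfrac12(0.99-\mu)\|y-x\|^2.$$
If $y\ne x$, this gives $Q_\lambda(y)>Q_\lambda(x)$. Exchanging $x$ and $y$ gives a contradiction.

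\emph{Step 3: $X$ contains every stationary point with $Q_\lambda(x)\le0.6$.} Such a point has $\|x\|_1/\sqrt h\le0.06\|x\|$. By (\ref{ripall}), $0.87\|x\|\le\|Ax\|\le1.08\|x\|$. Lemma \ref{Lopt} (i) now gives first $\|x\|<d$, and then $\|Ax\|=\|b\|$ and $\|x\|\ge0.9$. Hence $0<\mu\|x\|=Q_\lambda(x)\le0.6$ and $\mu\le2/3$. Finally, (\ref{dense}) excludes $\|x\|_0\ge h$.

\emph{Step 4: the global minimizer.} Put $\bar\mu:=Q_\lambda(\xb)=\lambda\|\xb\|_1+\frac12\|\nu\|^2\le0.51$. By Step 3, every global minimizer lies in $X$. Thus $X=\{x^\star\}$, and only (\ref{err}) remains to be proved.

Let $g:=x^\star-\xb$ and $\bar\xi:={\rm sign}(\xb)$. We have $P(x^\star)\le\bar\mu\|x^\star\|\le\bar\mu(1+\|x^\star\|^2)/2$, so
$$\bar\mu+\lambda\langle\bar\xi,g\rangle-\langle\nu,Ag\rangle+\tfrac12\|Ag\|^2\le P(x^\star)\le\bar\mu\big(1+\langle\xb,g\rangle+\tfrac12\|g\|^2\big).$$
As $g$ is $2h$-sparse, this implies
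$$0.24\|g\|\le\|\bar\mu\xb-\lambda\bar\xi\|+1.005\|\nu\|\le\lambda\big\|\,\|\xb\|_1\xb-\bar\xi\,\big\|+1.01\|\nu\|.$$
The norm multiplying $\lambda$ equals $\sqrt{s-\|\xb\|_1^2}$, and (\ref{err}) follows.
\end{proof}

\subsection{Exclusion of dense local minimizers}
We introduce two quantities that depend only on $A$:
$$M:=\max_{|S|\le m+1}\|A_S\|^2,\qquad\kappa:=\min\Big\{\frac{\|A\sigma\|}{\|\sigma\|}:\sigma\in\{0,\pm1\}^n,\ 1\le\|\sigma\|_0\le m+1\Big\}.$$
If $\kappa=0$, we read $M/\kappa$ as $+\infty$.

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A1} holds and $\lambda\sqrt h\ge\min\{3d,\,4M/\kappa\}$. Then $x^\star$ is the only local minimizer of $Q_\lambda$.
\end{theorem}
\begin{proof}
By Proposition \ref{Psparse}, it suffices to rule out a local minimizer $x$ whose support $S$ has more than $h$ elements. Lemma \ref{Lopt} (ii), applied to a $2$-sparse vector, gives $\mu\le1.01$.

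We claim that $\mu>0$. Otherwise, the inner product of (\ref{kkt}) with $x$ gives
$$\lambda\|x\|_1\le\langle b,Ax\rangle-\|Ax\|^2\le\|b\|^2/4\le0.3.$$
Then $\|x\|_1/\sqrt h\le0.03$, and (\ref{ripall}) with Lemma \ref{Lopt} (i) yields $\|x\|\le1.1<d$. But then $\mu=Q_\lambda(x)/\|x\|>0$, a contradiction.

Inequality (\ref{dense}) now gives $\lambda\sqrt h\le1.01d+2.1<3d$. Furthermore, Lemma \ref{Lopt} (ii) shows that $A$ is injective on a space of dimension $|S|-1$, so $|S|\le m+1$. Let $\sigma:={\rm sign}(x)$. Restricting (\ref{kkt}) to $S$ and multiplying by $A_S$, we get
$$\lambda A\sigma=\mu Ax-A_SA_S^T(Ax-b).$$
Hence $\lambda\kappa\sqrt h\le1.04+2.04M<4M$, because $M\ge0.99$. The two strict inequalities together contradict the hypothesis.
\end{proof}

For Gaussian matrices, $\kappa$ is at least of order $m/n$. This leads to the main result of the section.

\begin{theorem}\label{T2}
With probability at least $1-6e^{-cm}$, a Gaussian matrix has the following property. For every $s$-sparse unit vector $\xb$ with $\|\xb\|_\infty\le1/2$, every $\nu$ with $\|\nu\|\le0.01$, every $d\ge2$ and every $\lambda$ with
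\begin{equation}\label{window}
C\sqrt{\frac{\ell_0}m}\,\min\Big\{d,\frac{\ell_0n}m\Big\}\le\lambda\le\frac1{2\sqrt s},
\end{equation}
the hypotheses of Theorem \ref{T1} hold with $h=\lfloor c_0m/\ell_0\rfloor$. In particular, $Q_\lambda$ has exactly one local minimizer, and it satisfies (\ref{err}).
\end{theorem}
\begin{proof}
Condition (\ref{window}) forces $m\ge4C^2s\ell_0$. For large $C$ we may therefore assume $\ell_0\le m$, $h\ge s$ and $h\ge c_0m/(2\ell_0)$. The RIP holds by Proposition \ref{Pgauss} (i).

There are at most $e^{2m\ell_0}$ index sets of size $m+1$. Proposition \ref{Pgauss} (ii) with $t^2=6\ell_0$ shows that $M\le25\ell_0$, except with probability $2e^{-m}$.

For a fixed $\sigma\neq0$, the Chernoff bound for the $\chi^2$ distribution gives $\Prob(\|A\sigma\|\le t\|\sigma\|)\le(\sqrt e\,t)^m$. The number of vectors in the definition of $\kappa$ is at most $(2en/m)^{m+1}\le2e^m(2en/m)^m$. Taking $t=m/(100n)$, we find that $\kappa\ge m/(100n)$, except with probability $2\cdot4^{-m}$.

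On these events, (\ref{window}) gives $\lambda\sqrt h\ge C\sqrt{c_0/2}\,\min\{d,\ell_0n/m\}$. For large $C$ this exceeds both $10$ and $\min\{3d,4M/\kappa\}$. Also $\lambda\|\xb\|_1\le\lambda\sqrt s\le1/2$.
\end{proof}

For $d=2$, the interval (\ref{window}) is nonempty once $m$ exceeds a constant multiple of $s\log(en/s)$. At its lower end, the error is $O(\sqrt{s\ell_0/m}+\|\nu\|)$. If the nonzero entries of $\xb$ have equal magnitude and $\nu=0$, then (\ref{err}) gives $x^\star=\xb$ on the whole interval.

\subsection{Consequences and comparison with least squares}
Theorem \ref{T1} is uniform in the noise, and this lets us treat a positive tolerance $\epsilon$.

\begin{corollary}\label{Ceps}
Under the hypotheses of Theorem \ref{T1}, let $\|\nu\|+\epsilon\le0.01$. Then every local minimizer $x$ of (\ref{pen}) satisfies
$$\|x-\xb\|\le5\Big(\lambda\sqrt{s-\|\xb\|_1^2}+\|\nu\|+\epsilon\Big).$$
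\end{corollary}
\begin{proof}
Let $b'$ be the projection of $Ax$ onto the ball of radius $\epsilon$ about $b$. Then $(\|Ay-b\|-\epsilon)_+\le\|Ay-b'\|$ for all $y$, with equality at $y=x$. So $x$ is a local minimizer of $Q_\lambda$ with data $b'$. Since $\|b'-A\xb\|\le\|\nu\|+\epsilon$, Theorem \ref{T1} and (\ref{err}) apply.
\end{proof}

Next we give an initial point from which PPGA finds the global minimizer, however large $d$ is. The same point is used as an estimator for one-bit compressed sensing in \cite{ZYJ}.

\begin{corollary}\label{Cppga}
Under Assumption \ref{A1}, let $z$ be the soft thresholding of $A^Tb$ at level $\lambda$. Then $z\ne0$, and PPGA started at $z/\|z\|$, with step sizes as in Proposition \ref{Psource} (iii), converges to $x^\star$.
\end{corollary}
\begin{proof}
Since $\|z-A^Tb\|_\infty\le\lambda$, we have $\|z\|\ge\langle z,\xb\rangle\ge\langle b,A\xb\rangle-\lambda\|\xb\|_1\ge0.47$. Since $\|A_J^Tb\|\le1.03<\lambda\sqrt h$ for $|J|=h$, the vector $z$ is $h$-sparse. The identity $\langle A^Tb,z\rangle-\lambda\|z\|_1=\|z\|^2$ gives
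$$Q_\lambda\Big(\frac z{\|z\|}\Big)=\frac{\|Az\|^2}{2\|z\|^2}+\frac{\|b\|^2}2-\|z\|\le0.6.$$
Propositions \ref{Psource} (iii) and \ref{Psparse} finish the proof.
\end{proof}

Finally, uniqueness fails if the data term is not divided by $\|x\|$. The local minimizers responsible are close to the origin, so a ball of radius $d\ge2$ does not remove them.

\begin{proposition}\label{Pls}
Suppose that Assumption \ref{A1} holds and $A^Tb$ has no zero entry. Then (\ref{ls}) has at least $n-h$ strict local minimizers of norm at most $1.05/\sqrt h$.
\end{proposition}
\begin{proof}
Since $\|A_J^Tb\|\le1.03$ for $|J|=h$, at least $n-h$ indices satisfy $|\langle a_j,b\rangle|\le1.03/\sqrt h$. For such an index put $t:=\langle a_j,b\rangle/\|a_j\|^2$. Then $0<|t|\le1.05/\sqrt h$, and $te_j$ strictly minimizes the objective on its coordinate axis.

Let $t'$ be near $t$, and add to $t'e_j$ a small vector $w$ with $w_j=0$. The regularizer increases by $\lambda\|w\|_1/|t'|+O(\|w\|^2)$, where $\lambda/|t'|>9$. The data term decreases by at most $\|A^T(t'a_j-b)\|_\infty\|w\|_1\le2\|w\|_1$. Hence $te_j$ is a strict local minimizer.
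\end{proof}

\section{Existence of spurious local minimizers}\label{S4}
This section shows that the interval (\ref{window}) cannot be substantially enlarged. We begin with the idea, ignoring logarithms. Suppose that $Az\approx b$, where $z$ has norm $R$ and nearly $m$ equal nonzero entries. On the support of $z$, the function $\lambda\|\cdot\|_1/\|\cdot\|$ has a maximum at $z$, with curvature about $-\lambda\sqrt m/R^2$. The data term contributes curvature about $1/R$, which prevails if $\lambda\ll R/\sqrt m$. The ball allows $R\le d$, and such vectors $z$ exist up to $R\approx n/m$.

We first construct these vectors and then find local minimizers near them.

\begin{assumption}\label{A2}
The signal $\xb$ is fixed and satisfies $\|\xb\|_\infty\le2/\sqrt s$. Moreover, $\nu=0$ and $s\ell^4\le m\le n/\ell^{30}$.
\end{assumption}

Throughout the section, $n$ exceeds a sufficiently large absolute constant. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in all other parameters. We set
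$$k:=\lfloor m(1-2/\ell)\rfloor,\qquad L:=\lfloor n/m\rfloor.$$
Under Assumption \ref{A2}, we have $k\ge m(1-3/\ell)$, $k+s\le m(1-1/\ell)$ and $kL+s\le n$.

\subsection{Flat vectors that imitate the signal}
\begin{definition}
Let $\beta>0$. A \emph{$\beta$-decoy} is a vector $u=u_S:=k^{-1/2}\sum_{j\in S}e_j$, with $|S|=k$ and $S\cap T=\emptyset$, such that, for $U:=S\cup T$,
\begin{align}
\|Au-\beta b\|&\le\ell^{-6}\beta,\label{D1}\\
\|v\|&\le2\ell^2\big(\|Av\|+\|v_{U^c}\|_1/\sqrt k\big)\qquad\text{for all }v\perp u.\label{D2}
\end{align}
\end{definition}

\begin{lemma}\label{Ldecoy}
Let $A$ be Gaussian, let Assumption \ref{A2} hold, and fix $\beta$ with
\begin{equation}\label{betarange}
\max\Big\{\frac{\ell^{12}}L,\frac1{6\ell^5\sqrt m}\Big\}\le\beta\le\ell^{-5}.
\end{equation}
Then a $\beta$-decoy exists with probability at least $1-2\ell^{-2}$.
\end{lemma}
\begin{proof}
Choose $k$ disjoint blocks of $L$ indices outside $T$. We consider the $L^k$ sets $S$ that consist of one index from each block.

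\emph{Step 1: condition (\ref{D2}) for a fixed set.} Let $I_S$ be the event that (\ref{D2}) holds with $\ell^2$ in place of $2\ell^2$. The set $V$ of unit vectors $v\perp u_S$ with $\|v_{U^c}\|_1\le\sqrt k/\ell^2$ has Gaussian width at most
$$\sqrt{k+s}+\ell^{-2}\sqrt{2k\log(2n)}\le\sqrt m\Big(1-\frac1{2\ell}+\frac2{\ell^{3/2}}\Big).$$
Proposition \ref{Pgauss} (iii) with $t=1/(4\ell)$ gives $\inf_{v\in V}\|Av\|\ge\ell^{-2}$, except with probability $e^{-m/(32\ell^2)}\le n^{-2}$. For unit vectors $v\perp u_S$ outside $V$, the required inequality is automatic. Thus $\Prob(I_S^c)\le n^{-2}$.

By symmetry of the columns outside $T$, the conditional probability $\Prob(I_S^c\mid b)$ is the same for every $S$. By Markov's inequality and Gaussian concentration, with probability at least $1-2/n$ we have both $\Prob(I_S^c\mid b)\le1/n$ and $\|b\|\le2$. Fix such a $b$. All probabilities in the rest of the proof are conditional on it.

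\emph{Step 2: the first moment.} Put $\eta:=500/L\le\beta$. Let $E_S$ be the event $\|Au_S-\beta b\|\le\eta$, and let $p$ be its probability. The ball defining $E_S$ lies within distance $3\beta$ of the origin and contains a cube of side $2\eta/\sqrt m$. Hence
$$p\ge\Big(\frac{2\eta}{\sqrt m}\Big)^m\Big(\frac m{2\pi}\Big)^{m/2}e^{-9m\beta^2/2}\ge(\eta/2)^m.$$
Let $Z$ count the sets $S$ for which $E_S\cap I_S$ occurs. Both $b$ and $I_S$ are determined by the restriction of $A$ to $u_S^\perp$, which is independent of $Au_S$. Therefore $\E Z\ge L^kp(1-1/n)$.

\emph{Step 3: the second moment.} Let $|S\cap S'|=j$ and $\rho:=j/k$. The vectors $Au_S$ and $Au_{S'}$ are $N(0,I/m)$ with correlation $\rho$. If $\rho<1$ and $\|y\|,\|y'\|\le3\beta$, their joint density at $(y,y')$ divided by the product of the marginal densities is
$$(1-\rho^2)^{-m/2}\exp\Big(\frac m2\cdot\frac{2\rho\langle y,y'\rangle-\rho^2(\|y\|^2+\|y'\|^2)}{1-\rho^2}\Big)\le(1-\rho^2)^{-m/2}e^{9m\beta^2\rho}.$$
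For $\rho\le1-1/\ell$, convexity gives $-\log(1-\rho^2)\le\rho^2\log\ell/(1-1/\ell)$. In this range we obtain
$$\Prob(E_S\cap E_{S'})\le p^2e^{H(j)},\qquad H(j):=\frac{j^2}k\log\ell+10\beta^2j.$$
For larger $\rho$ we use $\Prob(E_S\cap E_{S'})\le p$.

If $S$ and $S'$ are chosen independently and uniformly, their overlap is $J=\chi_1+\dots+\chi_k$, where the $\chi_i$ are independent Bernoulli variables with mean $1/L$. Since $L\le e^\ell$,
$$\frac1p\,\Prob\big(J>(1-1/\ell)k\big)\le\Big(\frac2\eta\Big)^m2^mL^{-(1-4/\ell)m}\le\Big(\frac{4e^4}{500}\Big)^m\le2^{-m}.$$
Consequently $\E Z^2\le L^{2k}p^2(\E e^{H(J)}+2^{-m})$.

Let $\E^*$ denote expectation after reweighting the law of $(\chi_i)$ by $e^{H(J)}/\E e^{H(J)}$. For $0\le j<k$ we have $0\le H(j+1)-H(j)\le2\log\ell+1$. Under the reweighted law, the probability that $\chi_i=1$, given the other variables, is therefore at most $q:=e\ell^2/L$. It follows that $\E^*J\le kq$ and $\E^*J^2\le kq+k^2q^2$. By Jensen's inequality,
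$$\log\E e^{H(J)}=-\log\E^*e^{-H(J)}\le\E^*H(J)\le(q+kq^2)\log\ell+10\beta^2kq.$$
Now use $\Prob(Z>0)\ge(\E Z)^2/\E Z^2$. With (\ref{betarange}) and $L\ge\ell^{30}/2$, we arrive at
\begin{equation}\label{smallprob}
\log\frac1{\Prob(Z>0)}=O\Big(\frac{\ell^3}L+\frac{m\ell^5}{L^2}+\frac{m\ell^2\beta^2}L\Big)\le\ell^{-16}m\beta^2.
\end{equation}

\emph{Step 4: raising the probability.} Given $b$, the matrix $A$ is a Gaussian vector with covariance $I/m$ in the affine space $\{A':A'\xb=b\}$, equipped with the Frobenius norm. The matrices for which $Z>0$ form a closed subset of this space. By (\ref{tal}), (\ref{smallprob}) and Markov's inequality, with probability at least $1-\ell^{-2}$ this subset contains a matrix $A'$ with $\|A-A'\|\le2\ell^{-7}\beta$.

Choose $S$ such that $E_S\cap I_S$ holds for $A'$. Then $\|Au_S-\beta b\|\le\eta+2\ell^{-7}\beta\le\ell^{-6}\beta$, which is (\ref{D1}). Since $\ell^2\|A-A'\|\le1/2$, the event $I_S$ for $A'$ implies (\ref{D2}) for $A$. The total failure probability is at most $2/n+\ell^{-2}\le2\ell^{-2}$.
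\end{proof}

\subsection{Construction of local minimizers}
The next lemma is deterministic. Its proof minimizes $Q_\lambda$ over a narrow cone around a decoy. The direction of $\xb$ needs separate care, because the data term barely distinguishes $u/\beta$ from $\xb$.

\begin{lemma}\label{Ltrap}
Let Assumption \ref{A2} hold and put $\Lambda:=\lambda\sqrt k$. Suppose that $u$ is a $\beta$-decoy, where
\begin{equation}\label{betachoice}
\tfrac12\ell^{-5}\le\beta\max\{1,\Lambda\}\le\ell^{-5},
\end{equation}
and that $d\ge3/\beta$. Suppose also that some $m\times4m$ submatrix of $A$ has all $m$ singular values at least $1/2$. Then $Q_\lambda$ has a spurious local minimizer $x$ with $|\langle x,\xb\rangle|\le2\beta\|x\|$.
\end{lemma}
\begin{proof}
Put $F:=Q_\lambda/\Lambda$, $f:=Au-\beta b$ and $\gamma:=\sqrt{s/k}$. Define
$$(t_0,t_1):=\begin{cases}(-\beta/2,\ 0),&\text{if }\gamma\le\beta/8\quad\text{(Case 1)},\\(0,\ \beta/16),&\text{if }\gamma>\beta/8\quad\text{(Case 2)},\end{cases}$$
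and
$$\Omega:=\big\{x=\theta(u+w):\ \theta>0,\ w\perp u,\ \|w\|\le2\beta,\ \langle w,\xb\rangle\le t_1,\ \|x\|\le d\big\}.$$

\emph{Step 1: an upper bound.} Let $\theta_0:=1/(\beta+t_0)\le2/\beta$ and $y:=\theta_0(u+t_0\xb)$. Then $y\in\Omega$ and $Ay-b=\theta_0f$, so
$$F(y)\le\frac{1+\gamma|t_0|}{\sqrt{1+t_0^2}}+\frac{\|f\|^2}{\Lambda\beta}.$$
If $\Lambda\ge1$, the last term is at most $2\ell^{-7}\beta^2$ by (\ref{D1}) and (\ref{betachoice}).

If $\Lambda<1$, the same two relations give $\|f\|\le2\beta^2/\ell$. In this case choose a $4m$-sparse vector $g$ with $Ag=f$ and $\|g\|\le2\|f\|$. Both $\|g\|$ and $\|g\|_1/\sqrt k$ are $o(\beta^2)$. The point $y-\theta_0g$ has zero residual, and it lies in $\Omega$ because $t_1-t_0\ge\beta/16$ and $d\ge3/\beta$. Its ratio $\|\cdot\|_1/(\sqrt k\|\cdot\|)$ differs from that of $y$ by $o(\beta^2)$.

For every $\Lambda$, therefore,
\begin{equation}\label{upper}
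\inf_\Omega F\le\begin{cases}1-\beta^2/16+o(\beta^2),&\text{in Case 1},\\1+o(\beta^2),&\text{in Case 2}.\end{cases}
\end{equation}
The set $\Omega\cup\{0\}$ is compact and $F$ tends to $+\infty$ at the origin. So the infimum is attained at some $x=\theta(u+w)\in\Omega$.

\emph{Step 2: location of the minimizer.} Set $v:=w+(\beta-1/\theta)\xb$. Then $v\perp u$, $v_{U^c}=w_{U^c}$ and $Ax-b=\theta(Av+f)$. Also $\|(u+w)_S\|_1\ge\sqrt k\langle u,u+w\rangle=\sqrt k$. It follows that
\begin{equation}\label{lower}
\sqrt{1+\|w\|^2}\,F(x)\ge1+\frac{\|w_T\|_1+\|v_{U^c}\|_1}{\sqrt k}+\frac\theta{2\Lambda}\|Av+f\|^2.
\end{equation}
By (\ref{upper}), the left side is at most $1+3\beta^2$. Hence
$$\|v_{U^c}\|_1/\sqrt k\le3\beta^2,\qquad\|Av+f\|\le\beta\sqrt{6\Lambda/\theta}.$$
Put $z:=\|v\|/\beta$. The definition of $v$ gives $1/\theta\le(z+3)\beta$. From (\ref{D1}), (\ref{D2}) and (\ref{betachoice}) we obtain
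$$z\le2\ell^2\Big(\ell^{-6}+3\beta+\sqrt{6\Lambda\beta(z+3)}\Big)\le8\ell^{-3}+\sqrt{24(z+3)/\ell}.$$
Thus $z=o(1)$, that is, $\|v\|=o(\beta)$.

\emph{Step 3: the constraints on $w$ are inactive.} Let $t:=\langle w,\xb\rangle$. The vector $w-t\xb$ is the projection of $v$ onto $\xb^\perp$, so $\|w\|^2=t^2+o(\beta^2)$. Moreover,
$$\beta/16\ge t=\langle v,\xb\rangle-\beta+1/\theta\ge-\beta-o(\beta).$$
Therefore $\|w\|<2\beta$.

Suppose that $t=t_1$. The bound on $\|\xb\|_\infty$ gives $\|w_T\|_1/\sqrt k\ge\gamma t_1/2\ge t_1^2$ in both cases. Then (\ref{lower}) yields
$$F(x)\ge\frac{1+t_1^2}{\sqrt{1+t_1^2+o(\beta^2)}}=1+\frac{t_1^2}2+o(\beta^2).$$
This contradicts (\ref{upper}) in both cases, so $t<t_1$.

It follows that $\Omega$ contains every point of the ball that is sufficiently close to $x$. Hence $x$ is a local minimizer of $Q_\lambda$. It is spurious because (\ref{lower}) gives $Q_\lambda(x)\ge\Lambda/2>\lambda\sqrt s\ge Q_\lambda(\xb)$. Finally, $|\langle x,\xb\rangle|=\theta|t|\le2\beta\|x\|$.
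\end{proof}

For large $\lambda$, local minimizers appear on the coordinate axes.

\begin{lemma}\label{Laxis}
Let $a_j,b\ne0$ and $t=\pm\|b\|/\|a_j\|$, with $|t|<d$. If $|\langle a_i,ta_j-b\rangle|<\lambda$ for all $i\ne j$, then $te_j$ is a local minimizer of $Q_\lambda$.
\end{lemma}
\begin{proof}
For $t'$ of the same sign as $t$,
\begin{equation}\label{axis}
Q_\lambda(t'e_j)=\lambda+\frac{|t'|\,\|a_j\|^2}2+\frac{\|b\|^2}{2|t'|}-{\rm sign}(t)\langle a_j,b\rangle,
\end{equation}
which is smallest at $t'=t$. By hypothesis there is a $\delta>0$ such that $P(t'e_j+w)\ge P(t'e_j)+\delta\|w\|_1$ whenever $t'$ is near $t$ and $w_j=0$. Adding $w$ changes the denominator of $Q_\lambda$ by only $O(\|w\|^2)$, and the claim follows.
\end{proof}

\subsection{The sampling threshold}
We can now prove the converse of Theorem \ref{T2}.

\begin{theorem}\label{T3}
Let $A$ be Gaussian and let Assumption \ref{A2} hold. With probability at least $1-C/\log n$, the following is true for all $d\ge\ell^6$ and all $\lambda$ satisfying
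$$0<\lambda\le\frac{\min\{d,n/m\}}{\ell^{18}\sqrt m}\qquad\text{or}\qquad\lambda\ge\frac3{\sqrt s}.$$
The function $Q_\lambda$ has a spurious local minimizer $x$ with $|\langle x,\xb\rangle|\le2\ell^{-5}\|x\|$.
\end{theorem}
\begin{proof}
At most $2\ell$ integer powers of two satisfy (\ref{betarange}). By Lemma \ref{Ldecoy}, with probability at least $1-4/\ell$ there is a $\beta$-decoy for each of them. By Proposition \ref{Pgauss} (ii), the first $4m$ columns of $A$ satisfy the last hypothesis of Lemma \ref{Ltrap}, except with probability $2e^{-m/8}$.

Fix $j\notin T$. By Bernstein's inequality and a union bound, except with probability $C/n$ we have $\|a_j\|,\|b\|\in[1/2,2]$ and
$$\max_{i\ne j}|\langle a_i,a_j\rangle|+\|A^Tb-\xb\|_\infty\le C\sqrt{\ell/m}=o(1/\sqrt s).$$
Almost surely, $\langle a_j,b\rangle\ne0$. We work on the intersection of all these events.

Suppose that $\lambda\ge3/\sqrt s$. For $t=\pm\|b\|/\|a_j\|$ and $i\ne j$ we have $|\langle a_i,ta_j-b\rangle|\le(2+o(1))/\sqrt s<\lambda$. By Lemma \ref{Laxis}, both points $te_j$ are local minimizers. Their values differ by (\ref{axis}), so at least one is spurious. Both are orthogonal to $\xb$.

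Suppose instead that $\lambda<3/\sqrt s$ lies in the first range. Choose an integer power of two $\beta$ satisfying (\ref{betachoice}). Then
$$\frac1\beta\le2\ell^5\max\{1,\lambda\sqrt m\}\le\min\Big\{6\ell^5\sqrt m,\ \frac d3,\ \frac L{\ell^{12}}\Big\}.$$
So (\ref{betarange}) holds and $d\ge3/\beta$. Lemma \ref{Ltrap} supplies the required point.
\end{proof}

Combining Theorems \ref{T2} and \ref{T3} locates the threshold.

\begin{theorem}\label{T4}
Let $A$ be Gaussian, $\nu=0$, $d\ge2$ and $s\ge16$, and fix $\xb$ with $\|\xb\|_\infty\le2/\sqrt s$. Put
$$m_\star:=\min\{sd^2,\ n^{2/3}s^{1/3}\}.$$
(i) If $m\ge Cm_\star\log n$, then with probability at least $1-6e^{-cm}$ the function $Q_\lambda$ has exactly one local minimizer for $\lambda=1/(2\sqrt s)$.\\
(ii) If $s\log^4n\le m\le m_\star/\log^{38}n$, then with probability at least $1-C/\log n$ the function $Q_\lambda$ has a spurious local minimizer for every $\lambda>0$.
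\end{theorem}
\begin{proof}
We have $\|\xb\|_\infty\le1/2$. Let $C_1$ be the constant in (\ref{window}). The value $\lambda=1/(2\sqrt s)$ satisfies (\ref{window}) if
$$m\ge4C_1^2\ell_0sd^2\qquad\text{or}\qquad m^3\ge4C_1^2\ell_0^3n^2s.$$
Since $\ell_0\le\ell$, Item (i) follows from Theorem \ref{T2}.

In Item (ii), the upper bound on $m$ gives $d\ge\ell^{19}\sqrt{m/s}$ and $n/m\ge\ell^{57}\sqrt{m/s}$. Hence Assumption \ref{A2} holds, $d\ge\ell^6$, and
$$\frac{\min\{d,n/m\}}{\ell^{18}\sqrt m}\ge\frac\ell{\sqrt s}\ge\frac3{\sqrt s}.$$
The two ranges in Theorem \ref{T3} therefore cover all $\lambda>0$.
\end{proof}

Three comments are in order. First, let $s=n^{\alpha+o(1)}$ and $m=n^{\tau+o(1)}$ with $0<\alpha<\tau<1$. For $d=2$, a suitable $\lambda$ always gives a unique local minimizer, with probability tending to one. For $d\ge\sqrt n$, this remains true if $\tau>(2+\alpha)/3$, and it fails for every $\lambda$ if $\tau<(2+\alpha)/3$.

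Second, the proof of Lemma \ref{Ltrap} for $\Lambda<1$ remains valid if $\Omega$ is intersected with $\{x:Ax=b\}$, because the comparison point has zero residual. So on the event of Theorem \ref{T3}, model (\ref{con}) with the added constraint $\|x\|\le d$ has a spurious local minimizer too. When (\ref{window}) also holds, the penalty model has only one local minimizer, although the constrained model that it approximates has a spurious one.

Third, some bound on $\|\xb\|_\infty$ is needed in Theorem \ref{T1}. If $\xb=e_1$ and $\nu=0$, Lemma \ref{Laxis} shows that $-e_1$ is a spurious local minimizer as soon as $\lambda>2\max_{i\ne1}|\langle a_i,a_1\rangle|$.

\section{Conclusions}\label{S5}
We have determined, up to logarithmic factors, when the fractional $\ell_1/\ell_2$ penalty model with Gaussian measurements is free of spurious local minimizers. Dividing the data term by $\|x\|_2$ removes the local minimizers that regularized least squares has near the origin. The ball removes those that lie near long vectors with entries of equal magnitude. The required number of measurements grows like $sd^2$ until it reaches $n^{2/3}s^{1/3}$, after which it no longer depends on $d$. This threshold concerns the set of all local minimizers. From the initial point of Corollary \ref{Cppga}, PPGA reaches the global minimizer for every $d\ge2$.

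The lower bound is proved for noiseless data and $\epsilon=0$. Its logarithmic exponents have not been optimized, so it is an asymptotic statement and gives no information at moderate problem sizes. The exact logarithmic factors in the threshold remain open.

\begin{thebibliography}{99}
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28:253--263, 2008.
\bibitem{CGO} M. Carlsson, D. Gerosa and C. Olsson. An unbiased approach to compressed sensing. arXiv:1806.05283.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{Fr} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81:171--175, 1990.
\bibitem{GZ} D. Gamarnik and I. Zadik. High-dimensional regression with binary coefficients. Estimating squared error and a phase transition. arXiv:1701.04455.
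\bibitem{Go} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.
\bibitem{LW} P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. arXiv:1305.2436.
\bibitem{RWDL} Y. Rahimi, C. Wang, H. Dong and Y. Lou. A scale invariant approach for sparse signal recovery. arXiv:1812.08852.
\bibitem{Ta} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.
\bibitem{TZ} M. Tao and X.-P. Zhang. Unified analysis on $L_1$ over $L_2$ minimization for signal recovery. arXiv:2108.01269.
\bibitem{TZZ} M. Tao, X.-P. Zhang and Y.-B. Zhao. On NP-hardness of $L_1/L_2$ minimization and bound theory of nonzero entries in solutions. arXiv:2409.18748.
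\bibitem{TMR} P. Turner, R. Meka and P. Rigollet. Balancing Gaussian vectors in high dimension. arXiv:1910.13972.
\bibitem{XNTW} Y. Xu, A. Narayan, H. Tran and C. G. Webster. Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. arXiv:2004.05873.
\bibitem{YH} L. Yu and N.-J. Huang. Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm. arXiv:2605.25397.
\bibitem{ZYP} L. Zeng, P. Yu and T. K. Pong. Analysis and algorithms for some compressed sensing models based on L1/L2 minimization. arXiv:2007.12821.
\bibitem{ZZ} C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27:576--593, 2012.
\bibitem{ZYJ} L. Zhang, J. Yi and R. Jin. Efficient algorithms for robust one-bit compressive sensing. In \emph{Proceedings of the 31st International Conference on Machine Learning}, 2014.
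\bibitem{ZLL} N. Zhang, X. Liu and Q. Li. Parameterized proximal-gradient algorithms for L1/L2 sparse signal recovery. arXiv:2307.00557.
\bibitem{ZHW} Y. Zhao, Y. Hu and H. Wang. A unified fractional regularization framework for sparse recovery. arXiv:2604.23184.
\bibitem{ZY} Z. Zhou and J. Yu. Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery. arXiv:2010.03402.
\end{thebibliography}

\end{document}
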